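# Mixing Time for a Markov Chain on Cladograms, Given Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aldous's chain on $n$-leaf cladograms moves one leaf at a time. We use it as the base chain of a Metropolis algorithm for the posterior distribution, given $N$ sites generated by a reversible substitution process on a true tree with edge-lengths bounded below. For $N\ge n^3$ and an exponential prior on lengths, the worst-start mixing time is $\exp(N(w+O(1)))$ with high probability, where $w$ is a width defined by the mutual information between sets of leaves. For lattice lengths below the Kesten–Stigum bound, a uniform lattice prior and $w\to\infty$, its logarithm is asymptotic to $Nw$ once $N\gg\log^2n$, and has order $Nw$ once $N\ge C\log n$. In that setting $w$ is comparable to the Horton–Strahler number, so $C\log n$ sites from a typical tree give mixing time $n^{\Theta(\log n)}$.

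*AMS 2020 subject classification:* 05C05, 60J10, 92D15.

*Key words and phrases.* Horton–Strahler number, Markov chain Monte Carlo, mixing time, mutual information, phylogenetic tree.

## 1 Introduction

Write $\mathbf T_n$ for the set of *cladograms*, the unrooted binary trees with leaf set $[n]=\{1,\dots,n\}$. A *phylogenetic tree* is a cladogram with edge-lengths. Aldous [1] studied the chain on $\mathbf T_n$ which deletes a random leaf and inserts it on a random edge, and placed its mixing time between orders $n^2$ and $n^3$. Order $n^2$ was proved by Schweinsberg [15] for the relaxation time and by Féray and Teyssier [8] for the mixing time.

The motivation in [1] was Markov chain Monte Carlo, in which such a chain proposes moves and the data decide whether to accept them. That problem was set aside there as apparently intractable. Mossel and Vigoda [12] later proved slow mixing for five leaves and data from a mixture of two trees. Štefankovič and Vigoda [16] proved fast mixing of a subtree-moving chain for data from one tree, with edges short in terms of the tree and exponentially many sites. Here we return to the chain of [1], give it data generated by one tree, and find how its mixing time depends on that tree.

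### 1.1 Model and results

Fix an irreducible reversible continuous-time chain on a finite alphabet, with transition probabilities $p_\ell(a,b)$, stationary law $\mu$ and spectral gap 1. Put $\psi_\ell(a,b)=p_\ell(a,b)/\mu(b)$. A phylogenetic tree $T=(\mathbf t,(\ell_e))$ gives its vertices random states with law
$$\prod_v\mu(\sigma_v)\prod_{e=uv}\psi_{\ell_e}(\sigma_u,\sigma_v).\tag{1}$$
Write $Q_T$ for the law of the leaf states $x=(x_i)$, and $x_L$ for the states in $L\subset[n]$.

Fix $\Delta>0$. The true tree $T^*$, with cladogram $\mathbf t^*$, has all lengths at least $\Delta$. The data $X$ consist of $N$ independent samples, or *sites*, from $P=Q_{T^*}$. Expressions such as $Q_T(X_L)$ denote products over sites. Take the uniform prior on cladograms and independent lengths with prior law $\nu$. The posterior on $\mathbf T_n$ is
$$\pi(\mathbf t)\propto Z(\mathbf t):=\int Q_{(\mathbf t,\ell)}(X)\prod_e\nu(d\ell_e).$$
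One step of our chain is as follows.

> Delete a uniform leaf of $\mathbf t$ and insert it on a uniform edge of what remains, giving $\mathbf t'$. Move to $\mathbf t'$ with probability $\min(1,Z(\mathbf t')/Z(\mathbf t))$.

Let $\tau$ denote either the relaxation time $\tau^{\rm rel}$ (the inverse spectral gap) or the mixing time (the time to reach total variation distance $1/4$ from the worst start). The results hold for both.

Let $I(L)$ be the mutual information between $x_L$ and $x_{L^c}$ under $P$. An *$m$-sweep* is a sequence $\emptyset=L_0,L_1,\dots,L_r=[n]$, not necessarily increasing, in which consecutive sets differ in at most $m$ elements. Define the *information width*
$$w_m:=\min_{m\text{-sweeps}}\ \max_j I(L_j),\qquad w:=w_1.\tag{2}$$

Constants $0<c,C<\infty$ may change from line to line. They depend only on the substitution chain, on $\Delta$, and on the prior mean or the number $g$ below. "With high probability" refers to the data, as $n\to\infty$, uniformly in $T^*$ and $N$.

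**Theorem 1** *Let $\nu$ be a fixed exponential law and let $N\ge n^3$. With high probability,*
$$|\log\tau-Nw|\le CN.$$

For short sequences we impose the condition under which order $\log n$ sites are known to determine the tree in symmetric models [4, 14].

**(KS)** The edge-lengths of $T^*$ are multiples of $\Delta$ and are at most $g$, where $g<\log\sqrt2$.

**Theorem 2** *Assume (KS), let $\nu$ be uniform on $\{\Delta,2\Delta,\dots,n\Delta\}$, and let $N\ge C\log n$. With high probability,*

*(a) $cNw-CN\le\log\tau\le CN(w+1)$;*

*(b) $|\log\tau-Nw|\le CN+C(w+1)N^{1/2}\log n$.*

In particular $\log\tau\sim Nw$ when $w\to\infty$ and $N/\log^2n\to\infty$.

The lower bounds survive any change of proposal that still moves few leaves. Say that a step *relocates at most $m$ leaves* if its two cladograms agree after deletion of some set of at most $m$ leaves.

**Theorem 3** *With high probability, every $\pi$-reversible chain whose steps relocate at most $m$ leaves satisfies $\log\tau^{\rm rel}\ge Nw_m-CN$ in the setting of Theorem 1, and $\log\tau^{\rm rel}\ge cNw_m-CN$ in the setting of Theorem 2.*

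To estimate the width, root $T^*$ at the midpoint $o^*$ of any edge. Its *Horton–Strahler number* $s\le\log_2n$ is the greatest height of a complete binary tree of which it contains a subdivision, directed away from the root.

**Theorem 4** *(a) Always $w\le C(s+1)$.*

*(b) Under (KS), $w_m\ge c(s-\log_2m)-C$.*

*(c) For the symmetric two-state model on a complete binary tree with all lengths equal to a fixed $g>\log\sqrt2$, we have $w\le C$.*

Consider the setting of Theorem 2 with $N=\lceil C\log n\rceil$. Along any sequence of true trees, the chain mixes in polynomial time if and only if the Horton–Strahler numbers stay bounded. For a uniform random cladogram, $s/\log_4n\to1$ in probability [5], and so
$$\tau=n^{\Theta(\log n)}.$$
For a complete binary tree, even relocating $n^{1-\varepsilon}$ leaves per step leaves the relaxation time at least $n^{c\varepsilon\log n}$.

The mechanism is that a large misplaced subtree has to be carried to its destination in parts. While it is in transit the current tree joins the two parts through a single edge, which can account for only a bounded amount of their mutual information.

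The proofs have four ingredients.

- Following one branchpoint as leaves move, as in [1] (section 2.1).
- Paths which build the target tree leaf by leaf, as in [15], here in an order chosen by (2) (section 3).
- The edit distance and reconstructed ancestral states used by Roch and Sly [14], combined with conditional relative entropy (section 4).
- Parsons's three-branch argument [13] for searching a tree (section 5).

The link between relaxation times and energy barriers is classical [9]. For spin systems on a fixed graph, a width parameter bounds the relaxation time in [2].

### 1.2 Elementary bounds

Throughout, $n$ is large. The chain holds with probability at least $1/(2n-5)$, and $\log(1/\min\pi)\le CnN$. By the standard inequalities ([10], Chapter 12), the mixing and relaxation times therefore differ by a factor polynomial in $n$ and $N$. This factor is at most $e^{CN}$, so we need only consider
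$$\tau^{\rm rel}=\sup_f\ {\rm var}_\pi f/\mathcal E(f),$$
where $\mathcal E$ is the Dirichlet form. Each leaf move $\{\mathbf t,\mathbf t'\}$ has weight at least $\min(\pi(\mathbf t),\pi(\mathbf t'))/(2n^2)$ in $\mathcal E$.

We have $|\psi_\ell-1|\le Ce^{-\ell}$ for all $\ell$, and $|\log\psi_\ell|\le B$ for $\ell\ge\Delta/2$, with $B$ constant. Making an edge infinitely long replaces its factor in (1) by 1 and makes its two sides independent. So if $T$ has lengths at least $\Delta$, and leaf sets $U,V$ can be separated by deleting $k$ edges, then
$$\left|\log\frac{Q_T(x_{U\cup V})}{Q_T(x_U)Q_T(x_V)}\right|\le Ck.\tag{3}$$
A *split* is the set of leaves on one side of an edge. For any $T$ and any split $L$ of $T$,
$$Q_T(x)\le C\,Q_T(x_L)Q_T(x_{L^c}).\tag{4}$$

Let $\chi(L)$ be the least number of edges of $\mathbf t^*$ whose deletion separates $L$ from $L^c$, and put
$$J(L):=\log\frac{P(X)}{P(X_L)P(X_{L^c})}.$$
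This is a sum of $N$ independent terms of mean $I(L)$. By (3), each is at most $C\chi(L)$ in absolute value. In particular
$$I(L)\le C\chi(L).\tag{5}$$

## 2 The lower bound

### 2.1 A bottleneck

A *clade* is the set of leaves below a vertex of the rooted true tree. For a clade $E$, let $I_E(L)$ be the mutual information between $x_{E\cap L}$ and $x_{E\setminus L}$, so that $I_E(L)\le I(L)$. Define $w_m(E)$ by (2), using $I_E$ and sweeps of $E$.

**Lemma 5** *There is a constant $C_1$ such that, if $h:=w_m-C_1>0$, then there are four disjoint clades $E_i$ with $w_m(E_i)\ge h$.*

*Proof.* Descend from the top of a clade $E$ to a leaf, always entering a child of larger width. Let $F_1,F_2,\dots$ be the clades passed by, followed by the final leaf. Sweep $E$ by sweeping each $F_j$ optimally in turn. The three sets $\bigcup_{i<j}F_i$, $F_j$ and $\bigcup_{i>j}F_i$ are separated by at most three edges. So (3) gives $I_E(L)\le I_{F_j}(L)+C$ while $F_j$ is being swept.

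If $w_m(E)>C$, it follows that some $F_j$ other than the final leaf has width at least $w_m(E)-C$. So does its sibling. Apply this to $E=[n]$, and then to each of the two clades obtained. ∎

If $h\le0$ all our lower bounds are trivial, so assume $h>0$. Choosing one leaf from each $E_i$ gives a four-leaf subtree of $\mathbf t^*$ whose form does not depend on the choice. Number the clades so that it does not pair $E_1$ with $E_2$.

Form $T_0$ from $T^*$ by detaching $E_2$ and attaching it to the edge above $E_1$. This replaces three edges, and we give the new ones length $\Delta$. By (1),
$$Q_{T_0}(X)\ge e^{-CN}P(X).\tag{6}$$
Let $\mathbf t_0$ be the cladogram of $T_0$. Let $H$ be the set of cladograms having a split $L$ with $I(L)\ge h$.

**Lemma 6** *Every path from $\mathbf t_0$ to $\mathbf t^*$ whose steps relocate at most $m$ leaves meets $H$.*

*Proof.* Suppose that a path avoids $H$. We follow a branchpoint, writing $L_1(j),L_2(j),L_3(j)$ for the leaf sets of its branches at time $j$. Initially these are $E_1$, $E_2$ and the remaining leaves. Suppose they have been defined up to time $j$, each changing by at most $m$ elements per step. Then
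$$|L_a(j)\cap E_i|>m\quad\text{for }(a,i)=(1,1),(2,2),(3,3),(3,4).\tag{7}$$
Otherwise $\emptyset,L_a(j)\cap E_i,\dots,L_a(0)\cap E_i$ would be an $m$-sweep of $E_i$ along which $I_{E_i}<h$.

By (7), each branch contains a leaf not relocated at the next step. Three such leaves determine a branchpoint of the next cladogram, whose branches agree with the old ones outside the relocated set. So the construction continues to the end of the path. There (7) gives an edge of $\mathbf t^*$ separating a leaf of $E_1$ and a leaf of $E_2$ from a leaf of $E_3$ and a leaf of $E_4$. This contradicts the numbering. ∎

For any chain as in Theorem 3 we obtain
$$\tau^{\rm rel}\ge\frac{\min(Z(\mathbf t_0),Z(\mathbf t^*))}{2\sum_{\mathbf t\in H}Z(\mathbf t)}.\tag{8}$$
This is trivial if $\mathbf t_0$ or $\mathbf t^*$ lies in $H$. Otherwise let $f$ be the indicator of the set reachable from $\mathbf t_0$ without entering $H$. Then $\mathcal E(f)\le\pi(H)$ and ${\rm var}_\pi f\ge\frac12\min(\pi(\mathbf t_0),\pi(\mathbf t^*))$.

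### 2.2 Long sequences

Take the setting of Theorem 1. Let $\mathcal G$ be the set of trees whose lengths are positive multiples of $1/n$ not exceeding $1+\log n$. Then $|\mathcal G|\le n^{Cn}$.

Given any lengths in $[0,\infty]$, truncate them at $\log n$ and then increase each by at most $1/n$. Since $\psi_{\ell+\delta}\ge e^{-C\delta}\psi_\ell$, each edge factor in (1) retains at least a fraction $1-C/n$ of its value. The length vectors obtainable in this way include one from $\mathcal G$, and they have prior mass at least $n^{-Cn}$. Hence
$$Z(\mathbf t),\qquad\sup_\ell Q_{(\mathbf t,\ell)}(X),\qquad\max_{\ell:(\mathbf t,\ell)\in\mathcal G}Q_{(\mathbf t,\ell)}(X)\tag{9}$$
agree to within factors $e^{CN}$.

With high probability, for all $T\in\mathcal G$, all disjoint $U,V\subset[n]$ and all $L$,
$$Q_T(X_U|X_V)\le e^NP(X_U|X_V),\qquad|J(L)-NI(L)|\le CN.\tag{10}$$
Indeed, the likelihood ratio in the first bound has mean 1, so Markov's inequality gives total failure probability at most $3^n|\mathcal G|e^{-N}$. For the second, Hoeffding's inequality gives at most $2^{n+1}e^{-N/n^2}$ when $C$ is large.

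Let $\mathbf t\in H$ have a split $L$ with $I(L)\ge h$. By (9), (4) and (10),
$$Z(\mathbf t)\le e^{CN}P(X_L)P(X_{L^c})\le e^{CN-Nh}P(X).$$
By (9) and (6), both $Z(\mathbf t_0)$ and $Z(\mathbf t^*)$ are at least $e^{-CN}P(X)$. Since $|\mathbf T_n|\le e^N$, (8) gives $\log\tau^{\rm rel}\ge Nw_m-CN$. This proves the lower bound in Theorem 1 and the first part of Theorem 3.

### 2.3 Short sequences

Take the setting of Theorem 2. A union bound over all trees is now too costly, so we group trees by their distance from $T^*$.

Let $\Omega$ be the set of trees with lengths in $\{\Delta,\dots,n\Delta\}$. Then $\pi$ is the image of the law $\Pi(T)\propto Q_T(X)$ on $\Omega$. For $T,T'\in\Omega$, identify the branchpoints of $T$ bijectively with those of $T'$, and count the edges of $T$ not present with the same length in $T'$. Let $d(T,T')$ be the minimum count. This metric is essentially the blow-up distance of [14].

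A ball of radius $k\ge1$ contains at most $n^{Ck}$ trees. If $L$ is a split of $T$, then
$$\chi(L)\le d(T,T^*)+1,\tag{11}$$
as one sees by deleting from $T^*$ the unshared edges and, if it is shared, the edge defining $L$.

We show in section 3.3 that, with probability at least $1-e^{-cN}$,
$$Q_T(X)\le e^{-cNd(T,T^*)}P(X)\quad\text{for all }T\in\Omega.\tag{12}$$
Since $N\ge C\log n$, it follows that
$$\sum_{T:\,d(T,T^*)\ge k}Q_T(X)\le2e^{-cNk}P(X),\qquad k\ge0.\tag{13}$$
By (5) and (11), a tree whose cladogram is in $H$ has $d(T,T^*)\ge ch-1$. So (8), (6) and (13) give $\log\tau^{\rm rel}\ge cNw_m-CN$. This completes Theorem 3 and the lower bound in Theorem 2(a).

For part (b), take $m=1$ and $k=\lceil C_2(w+1)\rceil$, with $C_2$ a sufficiently large constant. By Theorem 4(a), $k\le C\log n$. At most $n^{Ck}$ sets have $\chi(L)\le k$. Hoeffding's inequality bounds all their deviations by $Ck(Nk\log n)^{1/2}$, so with high probability
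$$|J(L)-NI(L)|\le CkN^{1/2}\log n\quad\text{whenever }\chi(L)\le k.\tag{14}$$
By Markov's inequality, with high probability we also have $Q_T(X_L)\le n^{Ck}P(X_L)$ for every $T$ with $d(T,T^*)<k$ and every split $L$ of $T$.

For these trees use (4), (11) and (14), and for the others use (13). The total likelihood of trees with cladogram in $H$ is then at most
$$P(X)\exp\left(-Nw+CN+CkN^{1/2}\log n\right).$$
Now (8) gives the lower bound in Theorem 2(b).

## 3 The upper bound

### 3.1 Hybrid trees

Given $T$, fix the midpoint $o$ of one of its edges. Join $o$ to the root $o^*$ of a separate copy of $T^*$ by an edge of infinite length. Every label now appears twice. For $L\subset[n]$, let $T^L$ be the subtree spanned by the $T^*$-copies of the leaves in $L$ and the $T$-copies of the other leaves. Suppress its vertices of degree two, adding lengths.

Then $T^\emptyset=T$ and $T^{[n]}=T^*$. Changing one element of $L$ changes the cladogram by at most one leaf move. Moreover
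$$Q_{T^L}(x)=P(x_L)Q_T(x_{L^c}),\tag{15}$$
and therefore
$$\frac{Q_{T^L}(X)}{Q_T(X)}=\frac{P(X_L|X_{L^c})}{Q_T(X_L|X_{L^c})}\,e^{-J(L)}.\tag{16}$$
Fix an optimal 1-sweep $L_0,\dots,L_r$ without repetitions.

### 3.2 Long sequences

In the setting of Theorem 1, choose for each $\mathbf t$ a tree $T\in\mathcal G$ attaining the maximum in (9). The cladograms of the trees $T^{L_j}$ form a path from $\mathbf t$ to $\mathbf t^*$. By (16), (10) and (9), each $\mathbf t'$ on this path has
$$\pi(\mathbf t')\ge e^{-Nw-CN}\pi(\mathbf t).$$
Apply Cauchy–Schwarz along each path to get
$${\rm var}_\pi f\le\sum_{\mathbf t}\pi(\mathbf t)(f(\mathbf t)-f(\mathbf t^*))^2\le2n^2r^2|\mathbf T_n|\,e^{Nw+CN}\mathcal E(f).$$
Since $r\le2^n$ and $N\ge n^3$, this completes the proof of Theorem 1.

### 3.3 Short sequences

In the setting of Theorem 2 we cannot afford the factor $|\mathbf T_n|$. We rebuild one part of the tree at a time instead.

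From now on, round the lengths of $T^L$ up to multiples of $\Delta$ and truncate them at $n\Delta$, so that $T^L\in\Omega$. Rounding affects at most four edges, at $o$ and $o^*$. Truncation changes each affected factor in (1) by $O(e^{-n\Delta})$. So (15) holds to within a factor $e^{C_0}$, and (16) to within $e^{C_0N}$, for a constant $C_0$.

**Proposition 7** *Assume (KS) and $N\ge C\log n$. With probability at least $1-e^{-cN}$, for every $T\in\Omega\setminus\{T^*\}$ there is a leaf set $S$ with $\chi(S)\le3$ such that*

*(a) $Q_{T^S}(X)\ge e^{cN}Q_T(X)$;*

*(b) for all $L\subset S$ and all $x$,*
$$Q_T(x_L|x_{L^c})\le CP(x_L|x_{L^c}),\qquad d(T^L,T)\le C(\chi(L)+1).$$

The proof is in section 4. Write $\Phi(T)=T^S$ and $\Phi(T^*)=T^*$. Iterating $\Phi$ increases the likelihood until $T^*$ is reached, and each iteration moves a bounded distance. This proves (12).

Letting $N\to\infty$ in (12) shows that the relative entropy satisfies $D(P\|Q_T)\ge c\,d(T,T^*)$. Apply this to $(T^*)^L$, for $\emptyset\ne L\ne[n]$. That tree has $L$ as a split, and its relative entropy is at most $I(L)+C_0$. By (11),
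$$\chi(L)\le C(I(L)+1).\tag{17}$$

Regard a function $f$ on cladograms as a function on $\Omega$, normalized so that $f(T^*)=0$. Each tree has at most $n^C$ preimages under $\Phi$. So in $L^2(\Pi)$,
$$\|f\circ\Phi\|^2\le n^Ce^{-cN}\|f\|^2\le\tfrac14\|f\|^2,$$
and hence
$${\rm var}_\pi f\le\|f\|^2\le4\sum_T\Pi(T)\big(f(T)-f(\Phi(T))\big)^2.\tag{18}$$

Join $T$ to $\Phi(T)$ through the trees $T_j=T^{L_j\cap S}$. Take $k=\lceil C_2(w+1)\rceil$ as before. By (17), for large $C_2$ we have $\chi(L_j\cap S)\le\chi(L_j)+3\le k$. Consequently $r\le n^{Ck}$ and $d(T_j,T)\le Ck$. By (16) and Proposition 7(b),
$$\Pi(T)\le e^{J^*+CN}\,\Pi(T_j),$$
where $J^*$ is the largest of the numbers $J(L_j\cap S)$ which occur.

A given element of $\Omega$ equals $T_j$ for at most $n^{Ck}$ pairs $(T,j)$. So the sum of $\Pi(T)$ over all uses of a given leaf move $\{\mathbf t,\mathbf t'\}$ is at most
$$n^{Ck}e^{J^*+CN}\min(\pi(\mathbf t),\pi(\mathbf t')).$$
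Cauchy–Schwarz in (18) now gives
$$\log\tau^{\rm rel}\le J^*+CN+Ck\log n.\tag{19}$$

The bound $J^*\le CNk$ completes Theorem 2(a). For part (b), (3) and $\chi(S)\le3$ show that $I(L_j\cap S)$ exceeds the mutual information between $x_{S\cap L_j}$ and $x_{S\setminus L_j}$ by at most $C$. So $I(L_j\cap S)\le w+C$. By (14), $J^*\le Nw+CN+CkN^{1/2}\log n$, and (19) completes the proof.

## 4 Repairing a wrong tree

We prove Proposition 7. Fix $T\ne T^*$, and write $Q=Q_T$ and, in this section, $k=d(T,T^*)$. Identify the vertex sets optimally. It suffices to find $S$ with failure probability at most $e^{-cNk}$, because we may then sum over the at most $n^{Ck}$ trees at each distance $k$.

### 4.1 Pieces

Given $k\ge1$ edges of a tree of maximum degree three, their *core* is the smallest subtree containing them. It has fewer than $2k$ vertices of core-degree three. Cut every core edge incident to such a vertex or to an end of a given edge. At most $12k$ edges are cut. Each resulting component meets the core in a single vertex or in a path of vertices of core-degree two, so it has at most three boundary edges.

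One consequence is the following.

**(P)** For $K\ge3$, a tree with $p$ vertices and maximum degree three can be divided, by at most $36p/K$ cuts, into connected parts with at most $K$ vertices and at most three boundary edges each.

To see this, root the tree at a leaf and repeatedly cut off a minimal descendant subtree with at least $K/3$ vertices. Then add further cuts as above.

Now apply the core construction to the unshared edges of $T$, and to those of $T^*$. Each vertex meets equally many unshared edges in the two trees. So the two cores have the same vertices, degrees and shared edges, and cutting produces the same components. Call these *pieces*. Their number $p$ satisfies $k<p\le13k$. Contracting the pieces in $T$ and $T^*$ gives trees $\Gamma$ and $\Gamma^*$ of maximum degree three.

Write $x_u$ for the leaf states in a piece $u$, and similarly for sets of pieces. The law of $x_u$ is the same under $P$ and $Q$. By repeated use of (3), for a set $U$ of $j$ pieces,
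$$P(x_U|x_{U^c})\text{ and }Q(x_U|x_{U^c})\text{ are within factors }e^{Cj}\text{ of }\prod_{u\in U}P(x_u).\tag{20}$$

**Lemma 8** *If $S$ is the leaf set of at most $K$ pieces, then Proposition 7(b) holds, with constants depending on $K$.*

*Proof.* The first inequality follows by conditioning further in (20).

For the second, take $\chi(L)$ edges of $T^*$ which separate $L$ from $L^c$. Delete from $T$ those lying inside the chosen pieces. Delete also the boundary edges of these pieces, the edge containing $o$, and the edge containing $o^*$ if it is shared. This makes $O(K+\chi(L))$ deletions. Each remaining component either has no leaves in $L$, or has all its leaves in $L$ and is shared with $T^*$.

In a component with $b$ boundary edges, at most $b$ vertices lie outside the subtree spanned by its leaves, and at most $b$ have degree two in that subtree. Every edge of the component avoiding these vertices appears unchanged in $T^L$. Summing over components gives $d(T^L,T)=O(K+\chi(L))$. ∎

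We need a bound on long-range dependence. Let $U,V,Y$ be disjoint leaf sets, and suppose that $r\ge1$ edges of $T$ each separate $U$ from $V$. Then
$$\left|\log\frac{Q(x_U,x_V,x_Y)\,Q(x'_U,x'_V,x_Y)}{Q(x_U,x'_V,x_Y)\,Q(x'_U,x_V,x_Y)}\right|\le\epsilon_r:=4B(\tanh B)^{r-1}.\tag{21}$$
Indeed, for fixed $x_Y$, the matrix indexed by $(x_U,x_V)$ is a product of nonnegative matrices, $r$ of which have entries in $[e^{-B},e^B]$. By Birkhoff's theorem [3], each of these $r$ matrices has image of diameter at most $4B$ in Hilbert's projective metric, and contracts that metric by $\tanh B$. The other matrices do not expand it. The same bound holds for $P$ and $T^*$.

**Lemma 9** *For each $j$ and $\eta>0$ there is $M=M(j,\eta)$ with the following property. The pieces can be divided into clusters of at most $M$ pieces, and all but at most $\eta p$ pieces declared deep, so that the following holds. Let $U,V,Y$ be disjoint sets of pieces, where $U$ consists of at most $j$ deep pieces and $V$ avoids every cluster meeting $U$. Then changing $x_V$ changes $Q(x_U|x_V,x_Y)$ by a factor at most $1+\eta$. The same holds for $P$, with its own clusters.*

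*Proof.* Choose $r$ with $e^{3j\epsilon_r}\le1+\eta$. Apply (P) to $\Gamma$ with size $M$. Call a piece deep if it is at distance more than $r$ from all other clusters. At most $C3^rp/M$ pieces are not deep, and this is at most $\eta p$ for large $M$.

For $u\in U$, the set $V$ divides into at most three groups, each separated from $u$ by $r$ edges as in (21). Change one piece of $U$ and one group at a time. Then (21) shows that changing $x_V$ alters the ratio of the probabilities of any two values of $x_U$ by a factor at most $e^{3j\epsilon_r}$. Normalizing gives the claim. For $P$, use $\Gamma^*$. ∎

### 4.2 Many distances are wrong

Call a core vertex an *anchor* if its core-degree is at most two. An anchor is a leaf or carries a branch outside the core. Such a branch is shared by the two trees and lies in the anchor's piece.

Write $\rho,\rho^*$ for path length in $T,T^*$, and put $R=200g$. A pair of anchors is *bad* if its two distances differ and the smaller is at most $6R$. An anchor is *bad* if it belongs to a bad pair, and *good* otherwise.

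**Lemma 10** *The number $b$ of bad anchors is at least $ck$.*

*Proof.* Link two anchors if their $\rho^*$-distance is at most $R$. Suppose that the resulting graph has $q_0\ge2$ components. From each component, take a shortest path in $T^*$ to an anchor outside it. The first 100 vertices after its start have core-degree three and lie within $R/2$ of the component. These sets of vertices are disjoint for different components. So in all cases $q_0\le\max(1,k/50)$.

Delete the bad anchors, and call the remaining components *classes*. The graph has bounded degree, so the number of classes is $q\le q_0+Cb$.

We claim that $\rho=\rho^*$ within a class. We use induction on $D=\rho^*(a,a')$, in the spirit of the short quartet method [6]. For $D\le6R$ the claim holds because the anchors are good. Suppose $D>6R$. Every point of the path from $a$ to $a'$ in $T^*$ lies within $R/2<D/12$ of the class. Choose members $v,v'$ this close to the points at distances $D/3$ and $2D/3$ from $a$. The other five distances among $a,a',v,v'$ are less than $D$, so they agree in the two metrics. Also
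$$\rho(a,v)+\rho(a',v')<\rho(a,v')+\rho(a',v).$$
In a tree metric the two largest of the three pair-sums are equal. Hence $\rho(a,a')=\rho(a,v')+\rho(a',v)-\rho(v,v')$, and likewise for $\rho^*$. This proves the claim.

Thus the subtrees spanned by a class in $T$ and in $T^*$ are isometric, by a map fixing the class. In either tree, every point of such a span lies within $R/2$ of its class. So spans of distinct classes are disjoint, since otherwise two of their good anchors would be linked.

In either core, contract every span. Apart from at most $q+b$ vertices, all vertices then have degree three. So at most $2(q+b)$ core edges lie outside the spans.

Call a vertex of a span *exceptional* if it is outside the class and has degree two in the span. It is a bad anchor or meets a core edge outside the spans. So each tree has at most $5(q+b)$ exceptional vertices.

The isometries match the non-exceptional vertices of the spans. Extend this matching to a new identification which fixes all anchors and all vertices outside the core. An edge of $T^*$ is now shared, unless it is a core edge outside the spans, or a span edge with an exceptional end, or a span edge whose image contains an exceptional vertex of $T$. By optimality,
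$$k\le(2+10+5)(q+b)=17(q+b).\tag{22}$$

If $b=0$, then (22) forces $k\le17$ and $q=1$. The single span is then the whole core and has no exceptional vertices, so $T=T^*$. Hence $b\ge1$. Now (22) gives $k\le17(1+k/50+Cb)$, which proves the lemma. ∎

Wrong distances can be detected at the leaves by the linear estimators of [7, 11]. Take $\phi$ with $p_\ell\phi=e^{-\ell}\phi$ and $\mu(\phi^2)=1$. For an anchor $a$ which is a leaf, put $W_a=\phi(x_a)$. Otherwise choose a branch at $a$ outside the core, and put
$$W_a=\sum_i2^{1-h_i}e^{\rho(a,i)}\phi(x_i),$$
where $i$ runs over the leaves of that branch and $h_i$ counts the edges from $a$ to $i$. Under both laws $E(W_a|\sigma_a)=\phi(\sigma_a)$. Grouping pairs of leaves by their last common ancestor gives
$$E(W_a^2|\sigma_a)\le\|\phi\|_\infty^2\sum_{h\ge1}2^{1-h}e^{2gh}\le C,$$
by (KS).

For distinct anchors, $W_aW_{a'}$ therefore has bounded second moment under both laws. Its means are $e^{-\rho^*(a,a')}$ and $e^{-\rho(a,a')}$. For a bad pair these differ by at least $e^{-6R}(1-e^{-\Delta})$. By Cauchy–Schwarz, the pieces $u,v$ containing a bad pair satisfy
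$$\|P_{uv}-Q_{uv}\|_{\rm TV}\ge\delta\tag{23}$$
for a constant $\delta>0$, where the subscripts denote marginal laws.

These two pieces are distinct, and lie within distance $6R/\Delta$ in $\Gamma$ or in $\Gamma^*$. So each piece belongs to boundedly many such *bad pairs of pieces*. A piece contains boundedly many bad anchors, because they lie within $6R$ of its boundary. By Lemma 10, there are at least $cp$ bad pairs of pieces.

### 4.3 Conditional relative entropy

For a set $U$ of pieces, define
$$\kappa(U):=E_P\log\frac{P(x_U|x_{U^c})}{Q(x_U|x_{U^c})}=D(P\|Q)-D(P_{U^c}\|Q_{U^c}).$$
This is nonnegative and increasing in $U$.

**Lemma 11** *There are constants $\kappa_0,c_0>0$ such that at least $c_0p$ pieces $z$ have $\kappa(z)\ge\kappa_0$.*

*Proof.* Apply Lemma 9 to $Q$ with $j=2$. Take $\eta\le\delta/2$ so small that at least half of the bad pairs of pieces have both members deep. For such a pair $u,v$, let $W$ be the union of their clusters, and put
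$$\hat P(x)=P(x_{W^c})Q(x_W|x_{W^c}).$$
Lemma 9 gives $\|\hat P_{uv}-Q_{uv}\|_{\rm TV}\le\delta/2$. So $\|P-\hat P\|_{\rm TV}\ge\delta/2$, by (23).

Let $G_z$ be the kernel which resamples $x_z$ from its conditional law under $Q$. Let $G$ be the product of these kernels over $z\in W$, in any order. Then $\hat PG=\hat P$, and Pinsker's inequality gives
$$\|P-PG\|_{\rm TV}\le\sum_{z\in W}\|P-PG_z\|_{\rm TV}\le\sum_{z\in W}\kappa(z)^{1/2}.$$
By (20), for each fixed $x_{W^c}$ the kernel $G$ dominates $\alpha\prod_{z\in W}P(x_z)$, where $\alpha=e^{-2CM}$. Since $P$ and $\hat P$ have the same marginal on $W^c$,
$$\|PG-\hat PG\|_{\rm TV}\le(1-\alpha)\|P-\hat P\|_{\rm TV}.$$
The triangle inequality gives $\sum_{z\in W}\kappa(z)^{1/2}\ge\alpha\delta/2$. So some $z\in W$ has $\kappa(z)\ge\kappa_0:=(\alpha\delta/4M)^2$. A given $z$ arises from at most $CM$ pairs, and the lemma follows. ∎

Call these pieces *misfits*. Suppose that $U$ consists of $j$ misfits at mutual distances at least $r$ in both $\Gamma$ and $\Gamma^*$. By the chain rule and (21),
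$$\Big|\log Q(x_U|x_{U^c})-\sum_{u\in U}\log Q(x_u|x_{u^c})\Big|\le j^2\epsilon_r,$$
and the same holds for $P$. Hence $\kappa(U)\ge j\kappa_0-2j^2\epsilon_r$. Both trees have bounded degree, so every sufficiently large set of misfits contains such a set $U$. Choosing first $j$ and then $r$, we conclude:

**(M)** For each $A$ there is a constant $A'$ such that $\kappa(S)\ge A$ whenever $S$ contains at least $A'$ misfits.

### 4.4 Finding an improvement

Let $K$ be a large constant, and suppose first that $p\ge K$. Use (P) to divide $\Gamma^*$ into at most $37p/K$ *regions* of at most $K$ pieces. The leaf set of each region $S$ has $\chi(S)\le3$. Call a region *rich* if it contains at least $c_0K/74$ misfits. The other regions hold at most $c_0p/2$ misfits in total, so at least $c_0p/(2K)$ regions are rich.

Put
$$F_S(x):=\log\frac{P(x_S)}{Q(x_S|x_{S^c})}.$$
By (20), $|F_S|\le CK$. By the rounded form of (15),
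$$\log\frac{Q_{T^S}(x)}{Q(x)}\ge F_S(x)-C_0.\tag{24}$$
Also $E_PF_S=\kappa(S)-I(S)$, and (5) bounds $I(S)$ independently of $K$. By (M), we can fix $K$ so that $E_PF_S\ge C_0+4$ for every rich region. It remains to extract many nearly independent variables from the $F_S$.

First apply Lemma 9 to $Q$, with $j=K$ and $\eta=\min(1,c_0/(4K))$, obtaining cluster size $M_1$. Keep the rich regions all of whose pieces are deep. At least $c_0p/(4K)$ remain. For each, let $\bar S$ be the union of the clusters meeting $S$. Then $\bar S$ has at most $KM_1$ pieces, and a piece lies in $\bar S$ for at most $M_1$ regions $S$.

Freeze the coordinates outside $\bar S$ at arbitrary values. This turns $F_S$ into a function $\tilde F_S$ of $x_{\bar S}$ with
$$|\tilde F_S-F_S|\le1,\qquad E_P\tilde F_S\ge C_0+3.$$

Next apply Lemma 9 to $P$, with $j=KM_1$. Take $\eta$ so small that $\eta M_1\le c_0/(8K)$ and $\eta\|\tilde F_S\|_\infty\le1$ for all $S$. At least $c_0p/(8K)$ regions have every piece of $\bar S$ deep for this second partition. Choose greedily among them a family $\mathcal S$ such that no cluster of the second partition meets two of the sets $\bar S$. Each choice excludes boundedly many others, so $|\mathcal S|\ge cp$.

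For $S\in\mathcal S$, condition on the states in any of the other chosen sets $\bar S'$. Under $P$, the conditional law of $x_{\bar S}$ is within a factor $1+\eta$ of its marginal law. So the conditional mean of $\tilde F_S$ is at least $C_0+2$.

Sites are independent. We may therefore apply the Azuma–Hoeffding inequality to the $N|\mathcal S|$ bounded terms, one for each site and each chosen region. Their average is at least $C_0+3/2$, except with probability $e^{-cNp}$. Outside that event, some $S\in\mathcal S$ has site-average of $F_S$ at least $C_0+1/2$. By (24), $Q_{T^S}(X)\ge e^{N/2}Q(X)$.

If instead $p<K$, take $S=[n]$, so that $T^S=T^*$. Then $\log(P(x)/Q(x))$ is bounded, by (20), and has mean at least $\kappa_0$, by Lemma 11. Hoeffding's inequality gives $P(X)\ge e^{\kappa_0N/2}Q(X)$ except with probability $e^{-cNp}$.

In both cases $S$ consists of at most $K$ pieces, so Lemma 8 applies. Since $p>k$, Proposition 7 follows. ∎

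## 5 Estimating the width

We prove Theorem 4.

*Part (a).* Add the leaves in depth-first order, entering first a child with larger Horton–Strahler number. Along a path from the root, each entry into a second child lowers that number. So every initial segment of the order is a union of at most $s+1$ clades. Now use (5).

*Part (b).* Color the leaves according to membership of the current set in an $m$-sweep. For a clade $E$, let $\chi_E$ be the least number of edges of its subtree needed to separate the two colors in $E$. Put $s_0=\lfloor\log_2m\rfloor+1$. By (17), it suffices to prove the following for $j\ge1$.

> If $E$ has Horton–Strahler number at least $s_0+2(j-1)$, and passes from being wholly of one color to being wholly of the other, then $\chi_E\ge j$ at some intermediate time.

For $j=1$ this holds because $|E|>m$. To pass from $j$ to $j+1$, choose three disjoint subclades $E_1,E_2,E_3$ to which the case $j$ applies, and suppose that $\chi_E\le j$ throughout. Whenever $\chi_{E_i}\ge j$, an optimal cut for $E$ uses all its edges inside $E_i$. The other two subclades are then monochrome, with the same color.

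Label each subclade by the color it had when last monochrome. At some time $t$ the majority label changes, and some $E_i$ changes its label at that time. By induction there is a time $t'<t$ at which $\chi_{E_i}\ge j$, such that $E_i$ is not monochrome during $[t',t)$. At time $t'$ the other two subclades are monochrome and agree. For either of them to change its label by time $t$, it would need cut size at least $j$ at some time in $(t',t)$. That would force $E_i$ to be monochrome then. So the majority does not change at time $t$, a contradiction.

*Part (c).* In depth-first order, each initial segment $L$ is a union of disjoint clades of distinct heights. Given the states at the tops of these clades, their leaf states are independent of one another and of $x_{L^c}$. So $I(L)$ is at most the sum, over the clades, of the mutual information between the top state and the leaf states.

For the symmetric two-state model, Evans, Kenyon, Peres and Schulman [7] proved that the information between the root and a set of vertices is at most the sum of the informations between the root and the individual vertices. A leaf $j$ edges below the top contributes at most its squared correlation with the top, which is $e^{-2gj}$. Hence
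$$I(L)\le\sum_{j\ge0}(2e^{-2g})^j<\infty.\qquad∎$$

## 6 Remarks

1. Our lower bounds concern the worst starting state. The tree $T_0$ used to prove them differs from the truth by a single subtree move, so a chain allowed to move whole subtrees crosses this bottleneck in one step. We have not proved slow mixing from a uniform random start, or for tempered chains.

2. Theorem 4 shows that the Kesten–Stigum bound acts here in an unfamiliar direction. On a complete binary tree with the symmetric two-state model and equal edge-lengths, the barrier per site has order $\log n$ below the bound and is bounded above it. The dependence between large clades which makes deep edges easy to infer is also what makes those clades costly to divide.

3. The additive error $CN$ means that our lower bounds say nothing when $w$ is small. Three questions remain: whether Theorem 2 holds for continuous edge-lengths, whether $w/\log n$ converges for uniform random cladograms with equal edge-lengths, and how the mixing time passes from order $n^2$ at $N=0$ to $n^{\Theta(\log n)}$ at $N=C\log n$.
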